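# The Price of Accuracy in Graph Density Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The Densest Π-Subgraph problem asks for a subgraph with property Π whose edge capacity per node is as large as possible. Leibovich gave $(1-\varepsilon)$-approximations for paths and for trees that run in time $n^{O(1/\varepsilon)}$. We study how far such schemes can be improved when Π is any proper minor-closed property.

If Π excludes some planar graph, then time $2^{O(1/\varepsilon)}n^{O(1)}$ suffices. Otherwise, time $2^{O(1/\varepsilon^2)}n^{O(1/\varepsilon)}$ suffices, and there is no efficient PTAS unless FPT = W[1]. If 3-SAT on $N$ clauses needs time $2^{N^{1-o(1)}}$, then neither power of $1/\varepsilon$ in the second bound can be lowered. Under the same assumption, the power in the first bound cannot be lowered for paths or for trees.

For linear programs we obtain tight bounds with no complexity assumption. If Π contains all planar graphs, $\varepsilon$ is small, and $n$ exceeds a fixed polynomial in $1/\varepsilon$, then the smallest linear relaxation with error $\varepsilon$ has size $2^{\Theta(1/\varepsilon^2)}n^{\Theta(1/\varepsilon)}$. In the same range, Densest Tree needs size $2^{\Omega(1/\varepsilon)}$.

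## 1 Introduction

### 1.1 Density problems and approximation schemes

Let $\sigma(F)=c(E(F))/|V(F)|$ denote the *density* of a nonempty graph $F$ with edge capacities $c$. For a class of graphs Π, we study the following problem from [16].

**Densest Π-Subgraph:**
*Instance:* A graph $G$ on $n$ nodes, and capacities $c\ge 0$.
*Objective:* Maximize $\sigma(F)$ over the subgraphs $F$ of $G$ that belong to Π.

We denote the maximum by opt. Throughout, Π is a fixed minor-closed class that contains $K_2$ and omits some graph. Hidden constants may depend on Π. We call Π *wide* if it contains every planar graph, and *narrow* otherwise.

No graph is denser than its densest component. Hence Densest Tree and Densest Path are equivalent to two narrow cases: forests, and disjoint unions of paths.

We measure the cost of error $\varepsilon\in(0,1)$ in two ways.

**Running time:** A *scheme* receives $\varepsilon$ and returns a solution of density at least $(1-\varepsilon)\mathrm{opt}$. It is an *efficient PTAS* if it takes time $f(\varepsilon)n^{O(1)}$ for a computable $f$. An arithmetic operation on capacities counts as one step.

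**Size of a linear program:** By giving non-edges capacity $0$, we may take $G=K_n$. Represent a solution $F$ by the incidence vector of $E(F)$ divided by $|V(F)|$. An *$\varepsilon$-relaxation* is a polyhedron $Q$ that contains all these vectors and satisfies
$$\max_{u\in Q}\ c\cdot u\le(1+\varepsilon)\,\mathrm{opt}\qquad\text{for all }c\ge0 .$$
Its *size* is the least number of inequalities describing a polyhedron that projects onto $Q$. This is the usual model of approximate extended formulations [5, 25].

### 1.2 This paper

We begin with the upper bounds.

**Theorem 1.1** *Densest Π-Subgraph has a scheme whose running time, and an $\varepsilon$-relaxation whose size, are at most*

1. *$2^{O(1/\varepsilon)}n^{O(1)}$ if Π is narrow;*
2. *$2^{O(1/\varepsilon^2)}n^{O(1/\varepsilon)}$ if Π is wide.*

Our main results are the lower bounds. Such bounds have usually been based on the Exponential Time Hypothesis (ETH) or its gap version. Both are reported to have been refuted in 2026 (see [20, 26]), and we use neither. We use the following weaker assumption, versions of which appear in [14, 20].

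**Almost-ETH:** For no $\gamma>0$ can 3-SAT on $N$ clauses be solved in time $2^{O(N^{1-\gamma})}$.

**Theorem 1.2** *If FPT ≠ W[1], then Densest Π-Subgraph has an efficient PTAS if, and only if, Π is narrow. If Almost-ETH holds, then for all constants $0<\gamma<1$ and $a\ge1$:*

1. *Densest Path and Densest Tree have no scheme with time $n^{O(1/\varepsilon^{1-\gamma})}$.*
2. *No wide Π has a scheme with time $n^{O(1/\varepsilon^{2-\gamma})}$.*
3. *No wide Π has a scheme with time $2^{O(1/\varepsilon^a)}n^{O(1/\varepsilon^{1-\gamma})}$.*

Thus, under Almost-ETH, none of the three powers of $1/\varepsilon$ in Theorem 1.1 can be lowered. For linear programs, we determine the exponents up to constant factors, unconditionally.

**Theorem 1.3** *For every wide Π there are constants $\varepsilon_0,a>0$ such that for $\varepsilon\le\varepsilon_0$ and $n\ge\varepsilon^{-a}$, every $\varepsilon$-relaxation of Densest Π-Subgraph has size*
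$$2^{\Omega(1/\varepsilon^2)}\,n^{\Omega(1/\varepsilon)} .$$
*In a range of the same form, every $\varepsilon$-relaxation of Densest Tree has size $2^{\Omega(1/\varepsilon)}$.*

The main difficulty is that a density problem does not prescribe the size or the shape of a solution. A reduction that offers several alternatives must stop a solution from taking many of them at once, and a wide class may contain graphs far denser than any planar graph. Section 3.3 gives one gadget that enforces a single choice for every wide class.

### 1.3 Some previous work

Leibovich [16] proved that Densest Path and Densest Tree are NP-hard. He obtained his schemes by cutting an optimal solution into small pieces and enumerating all small node sets. We are not aware of earlier work on the optimal dependence on $\varepsilon$ for these problems. Theorem 1.1 combines his averaging argument with standard tools: recursive separation [17], deletion to small treewidth [9], and color-coding [2].

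The closest lower bounds on running time are those of Marx [19]. He used grid tiling and short PCPs to exclude running times of the form in Theorem 1.2(3), under ETH, for problems with planar or geometric *inputs*. Our first grid construction follows his layout. Cáceres, Kisfaludi-Bak and Odak [7] gave sharper bounds for geometric schemes under the gap version of ETH. In our problems the input is arbitrary and the *solution* is restricted, which is the source of the factor $2^{\Theta(1/\varepsilon^2)}$.

A related exact problem is to find a 2-sphere with at most $k$ triangles in a simplicial complex. Burton et al. [6] proved it W[1]-hard and solved it in time $2^{O(k)}n^{O(\sqrt k)}$.

Lower bounds for general linear programs were derived from local ones by Chan et al. [8], Göös et al. [12], and Kothari, Meka and Raghavendra [15]. Lemma 4.2 is a variant of their lifting theorems, and we claim no novelty for its method.

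## 2 Algorithms for minor-closed properties

There is a constant $a$ such that every $s$-node graph in Π has a separator of at most $as^\theta$ nodes, with at most $2s/3$ nodes on each side. Here $\theta=1/2$ if Π is wide [1]. If Π is narrow, it has bounded treewidth [23], and we take $\theta=0$.

**Lemma 2.1** *Let $k=\lceil 3(14a/\varepsilon)^{1/(1-\theta)}\rceil$. The edges of any $s$-node graph in Π can be partitioned among subgraphs with at most $k$ nodes each, and at most $(1+\varepsilon)s$ nodes in total.*

**Proof:** The case $s<k/3$ is trivial. For $s\ge k/3$ we have $14as^\theta\le\varepsilon s$, and we prove the stronger bound $(1+\varepsilon)s-14as^\theta$ by induction.

If $s\le k$, one piece suffices. Otherwise, split the graph along a separator. Both parts have at least $s/3$ and fewer than $s$ nodes. By induction, the total is at most
$$(1+\varepsilon)(s+as^\theta)-28a(s/3)^\theta\le(1+\varepsilon)s-14as^\theta ,$$
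since $28/\sqrt3>16$. □

**Proof of Theorem 1.1:** Apply Lemma 2.1 to an optimal solution. Some piece has density at least $\mathrm{opt}/(1+\varepsilon)$. If Π is narrow, this piece has treewidth $t=O(1)$.

If Π is wide, then for every $r$ the edges of the piece can be split into $r+1$ sets, any $r$ of which form a graph of treewidth $O(r)$ [9]. Take $r=\lceil1/\varepsilon\rceil$ and delete the lightest set. This leaves treewidth $t=O(1/\varepsilon)$ and density at least $\mathrm{opt}/(1+\varepsilon)^2$.

Up to isomorphism, Π has $2^{O(k)}$ members with at most $k$ nodes [3]. We list them in time $2^{O(k)}$ by adding one node at a time, testing membership [23], and removing isomorphic copies [4]. For each member of treewidth at most $t$, the color-coding dynamic program [2, Theorem 6.3], with maximum capacities as table entries, finds a heaviest copy in time $2^{O(k)}n^{O(t)}$. Return the densest copy found. Rescaling $\varepsilon$ gives the scheme.

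On $K_n$, this algorithm computes a value $A(c)$, and after rescaling we have $\mathrm{opt}/(1+\varepsilon)\le A(c)\le\mathrm{opt}$. The computation is a fixed circuit of maxima, sums and divisions by positive integers. Introduce a nonnegative variable for each gate, and require it to be at least the value of the gate's operation on its inputs. The minimum of the output variable is $A(c)$, and $c$ appears only in right-hand sides.

By duality, $A(c)=\max_{u\in Q_0}c\cdot u$ for a fixed polyhedron $Q_0$ whose size is linear in that of the circuit. Let
$$Q=\{u: u\le(1+\varepsilon)u'\text{ for some }u'\in Q_0\}.$$
A solution vector outside $Q$ would be separated from $Q$ by some $c\ge0$, contradicting $\mathrm{opt}\le(1+\varepsilon)A(c)$. So $Q$ is an $\varepsilon$-relaxation. □

## 3 Hard instances of density problems

### 3.1 General framework

Fix constants $D\ge2$ and $0<\delta\le1$. A *system* has $m$ constraints on at most $3m$ variables, and each variable ranges over $\{0,1\}^b$. Each constraint is an arbitrary predicate on at most three variables. Each variable is read by at most $D$ constraints.

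Let $\nu(x)$ be the fraction of constraints violated by an assignment $x$. The system is *far* if $\nu(x)\ge\delta$ for all $x$. Its *layout* consists of $b$ and the variable-constraint incidences, without the predicates. Put $\beta=(\delta/(72D))^2$.

**Definition 3.1** *An* encoding *of a layout with* gap $\lambda>0$ *consists of a graph $G$, a feasible solution $F_x\subseteq G$ for each assignment $x$, and capacities on $G$ for each choice of predicates, such that:*

- *(E1) $\sigma(F_x)=1-\lambda\nu(x)$ for all $x$.*
- *(E2) If the system is far, then $\mathrm{opt}\le1-\beta\lambda$.*

Only the capacities depend on the predicates. This will let us use the same constructions for running time and for linear programs.

**Lemma 3.1** *Every layout has the following encodings, each computable from the system in time polynomial in the size of the system and of $G$.*

| | Problem | Condition | Nodes of $G$ | Gap |
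|---|---|---|---|---|
| (a) | Densest Tree | none | $O(bm\,8^b)$ | $\Theta(1/(bm))$ |
| (b) | any wide Π | integer $1\le K\le m$ | $O(K^2\,2^{10bm/K})$ | $\Theta(1/K)$ |
| (c) | any wide Π | $m\ge10^4b/\delta^2$ | $O(bm\,8^b)$ | $\Theta(1/\sqrt{bm})$ |

The rest of this section proves Lemma 3.1. It is convenient to work with node weights $w$ and remove them at the end. Define the *surplus* of a subgraph and its *mean surplus* by
$$\mu(F)=c(E(F))-w(V(F)),\qquad \bar\mu(F)=\mu(F)/|V(F)| .$$

Suppose that $0\le w\le W$. Obtain $G^+$ from $G$ by attaching a new leaf to each node $v$ with capacity $2W-w(v)$, and then dividing all capacities by $W$. For $F\subseteq G$, let $F^+$ be $F$ together with its new leaves.

**Claim 3.2** *We have $\sigma(F^+)=1+\bar\mu(F)/(2W)$. Moreover, let $F'$ be a nonempty subgraph of $G^+$, and let $F=F'\cap G$. If $\mu(F)\le-\gamma|V(F)|$ with $0\le\gamma\le W$, then $\sigma(F')\le1-\gamma/(2W)$.*

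**Proof:** The first statement is immediate. For the second, let $i$ be the number of new leaves that are isolated in $F'$. Before the division by $W$,
$$c(E(F'))-W|V(F')|\le\mu(F)-Wi\le-\tfrac\gamma2\,(2|V(F)|+i).$$
Finally, $|V(F')|\le2|V(F)|+i$. □

### 3.2 Densest Tree

**Proof of Lemma 3.1(a):** Take nodes $p_0,\dots,p_m$. For each constraint $j$ and each assignment to its variables, add a *route*: a path from $p_{j-1}$ to $p_j$ with $3b$ new inner nodes. Route edges have capacity $6$.

The $t$-th inner nodes of the routes of constraint $j$ form a *position*. Assign the bits read by constraint $j$ to distinct positions of that constraint. Now add *connectors*, which are nodes of weight $1$ whose edges have capacity $2$:

- Each position has a private connector, joined to all its nodes.
- Each ordered pair $(A,B)$ of distinct positions assigned the same bit has a connector. It is joined to the nodes of $A$ whose route sets this bit to $0$, and to the nodes of $B$ whose route sets it to $1$.

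The nodes $p_0,p_m$ have weight $3$, and the other $p_j$ have weight $6$. An inner node has weight $6$ plus its number of adjacent connectors. If a route violates its constraint, its first inner node has an additional *penalty* weight of $1/m$. All weights are at most $W=D+7$.

An assignment $x$ selects a path from $p_0$ to $p_m$. Every connector has exactly one neighbor on this path. Attaching all the connectors gives a tree $T_x$ with $\mu(T_x)=-\nu(x)$. Its number of nodes $s_0=\Theta(bm)$ does not depend on $x$.

Suppose that the system is far. We claim that $\bar\mu(T)\le-\delta/(2s_0)$ for every tree $T$. This is clear if $T$ is a single connector. Otherwise, let $T$ contain $z$ connectors, whose deletion leaves $k\ge1$ components. Then $T$ has $z+k-1$ connector edges.

Let $d$ be the total number of connector edges of the whole graph at the inner nodes of $T$, so $d\ge z$. Let $e$ count the nodes among $p_0,p_m$ that $T$ misses, and let $\pi$ be the total penalty in $T$. Adding up gives
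$$\mu(T)=-4(k-1)-3e-(d-z)-\pi .$$

If $k=1$, $e=0$ and $d=z$, then $T$ contains a route for every constraint, and no connector has two neighbors in $V(T)$. The routes are therefore consistent, and $\pi\ge\delta$. So in all cases $\mu(T)\le-\max\{\delta,d-z\}$.

Each node of $T$ beyond the first in a position adds $1$ to $d-z$ through the private connector. Hence $|V(T)|\le s_0+(d-z)$, and the claim follows.

By Claim 3.2, the trees $T_x^+$ form an encoding with gap $1/(2Ws_0)$. □

### 3.3 Forcing a single choice

Let Π be wide, and fix $h$ with $K_{h,h}\notin\Pi$. Then no member of Π has a $K_{h,h}$ minor.

A *$\Delta$-instance* is a graph $J$ with capacities and node weights in $[0,\Delta]$, whose nodes are partitioned into independent *classes*, each adjacent to at most $\Delta$ other classes. A subgraph is *rainbow* if it is nonempty and has at most one node in each class.

**Lemma 3.3** *For every integer $\Delta\ge1$ there is $\alpha>0$ with the following property. From a $\Delta$-instance $J$, one can construct in polynomial time a capacitated graph $G$ with $O(|V(J)|)$ nodes such that:*

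1. *Each planar rainbow $R\subseteq J$ gives a planar $R^*\subseteq G$ with $\sigma(R^*)=1+\alpha\bar\mu(R)$.*
2. *If $0<\gamma\le1$ and every rainbow $R$ has $\bar\mu(R)\le-\gamma$, then every subgraph of $G$ without a $K_{h,h}$ minor has density at most $1-\alpha\gamma$.*

*The graphs $G$ and $R^*$ do not depend on the weights and capacities of $J$.*

Let $r=h^2$, and split the indices $1,\dots,r$ into $h$ consecutive *groups* of size $h$. A *frame* is the cycle $u_1\cdots u_r\,d_r\cdots d_1$ together with the following *links*, for $1\le g<h$ and $1\le i\le h$:
$$u_{gh+1-i}\,u_{gh+i}\quad(g\text{ odd}),\qquad\qquad d_{gh+1-i}\,d_{gh+i}\quad(g\text{ even}).$$
The links with $i=1$ are already edges of the cycle. A *filling* of the frame is a new path $v_1\cdots v_r$ together with the $2r$ *spokes* $v_tu_t$ and $v_td_t$.

**Claim 3.4** *A frame with one filling is planar. A frame with two fillings has a $K_{h,h}$ minor. Any $h$ fillings of one frame contain a $K_{h,h}$ minor even without the frame edges.*

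**Proof:** Draw one filling inside the cycle. The links for a given $g$ are nested, and different values of $g$ use disjoint intervals of the cycle. So the links can be drawn outside it.

Now take two fillings. The links and the spokes of the first filling form $h$ disjoint paths, each containing a node $u_t$ from every group. Cut the path of the second filling into $h$ subpaths according to the groups. Each subpath has a spoke to each of the $h$ paths, which gives the minor.

Given $h$ fillings, contract their paths and use $u_1,\dots,u_h$ as the other side. □

**Proof of Lemma 3.3:** Create a frame for each class of $J$, and a filling of this frame for each node of the class. Let $M=4r+1$.

- Frame edges and path edges have capacity $2M$, and spokes have capacity $2$.
- Each node has weight $M$ times its degree, not counting spokes.
- Each $u_1$ has extra weight $1$, and each $v_1$ has extra weight $4r-1$.

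We first consider the part of a $K_{h,h}$-minor-free subgraph that lies in one class. In a nonempty proper subgraph of a connected graph, some node misses an incident edge. Therefore a complete frame has surplus $-1$, and a nonempty incomplete frame has surplus at most $-M$.

A complete filling contributes $4r-(4r-1)=1$, counting its path and its spokes. Any other filling whose path is touched contributes at most $-1$: either its path is incomplete, giving at most $4r-M$, or it misses a spoke.

Suppose that $t$ fillings are touched and $f$ of them are complete. By Claim 3.4, $f<h$, and $f\le1$ if the frame is complete. This gives the following bounds.

| Frame | Surplus of the class |
|---|---|
| empty, so $f=0$ | $\le-t$ |
| nonempty and incomplete | $\le-M+2f-t\le-1-t$ |
| complete, $f=0$ | $\le-1-t$ |
| complete, $f=1$ | $\le1-t$ |

Call the class *clean* if its frame is complete and $t=f=1$. Its surplus is then $0$. Call every other touched class *dirty*. By the table, a dirty class has surplus at most $-(t+1)/3$.

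There is a constant $\kappa$ such that graphs without a $K_{h,h}$ minor have at most $\kappa$ edges per node [18]. Let $\eta=1/(6\Delta(\Delta+\kappa))$. Identify each node $v$ of $J$ with the node $v_1$ of its filling, and add $\eta w(v)$ to its weight. Add the edges of $J$, with their capacities multiplied by $\eta$. Call the result $G_0$. Its weights are at most $W=4M$. Let $G=G_0^+$ and $\alpha=\eta/(6rW)$.

Given a planar rainbow $R$, attach to each of its nodes the corresponding filling and frame. The resulting graph $F$ is planar, has $3r|V(R)|$ nodes, and has surplus $\eta\mu(R)$. By Claim 3.2, $R^*=F^+$ satisfies part 1.

For part 2, let $F\subseteq G_0$ have no $K_{h,h}$ minor. Let $R$ be the part of $F\cap J$ induced by the clean classes. It is rainbow or empty. Let $S$ be the sum of $t+1$ over the dirty classes.

At most $S$ nodes of $F\cap J$ lie in dirty classes. They span at most $\kappa S$ edges of $F$, and send at most $\Delta S$ edges to $R$. These edges have total capacity at most $S/6$. Hence
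$$\mu(F)\le\eta\mu(R)-S/3+S/6\le-\eta\gamma\,(|V(R)|+S)\le-\frac{\eta\gamma}{3r}|V(F)| .$$
Part 2 now follows from Claim 3.2. □

### 3.4 Two grid encodings

Both remaining encodings have one class for each cell of a $K\times K$ grid. *Grid edges* join nodes in adjacent cells and have capacity $1$. Each node in a cell has *base weight* $2-2/K$.

Consider a subgraph of the grid with $s\ge1$ nodes. Its *segments* are its maximal horizontal paths and its maximal vertical paths, including one-node paths. If there are $g$ segments, then there are $2s-g$ edges. So the surplus under the base weights is $-\phi$, where
$$\phi=g-2s/K$$
is the *deficit*.

**Claim 3.5** *We have $\phi\ge0$, with equality only for the whole grid. If $\phi<\xi s/K$ with $0<\xi\le1$, then $s>(1-\xi)K^2$ and $g<(2+\xi)K$.*

**Proof:** The numbers of nonempty rows and columns have sum at most $g$ and product at least $s$. Thus $g\ge2\sqrt s\ge2s/K$. Equality requires $s=K^2$ and $g=2K$.

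If $\phi<\xi s/K$, then $2\sqrt s\le g<(2+\xi)s/K\le(2+\xi)K$. Hence $s>K^2/(1+\xi/2)^2\ge(1-\xi)K^2$. □

The first encoding carries information along rows and columns.

**Proof of Lemma 3.1(b):** Distribute the variables among the rows, at most $4m/K$ to a row. Distribute the constraints among the columns, at most $2m/K$ to a column. The variables of a column are those read by its constraints.

Cell $(i,j)$ has a node for each joint assignment to the variables of row $i$ and column $j$. There are at most $10m/K$ such variables. Nodes in horizontally adjacent cells are joined if they agree on the variables of the row. Nodes in vertically adjacent cells are joined if they agree on those of the column. Besides its base weight, a node has a penalty of $1/m$ for each constraint of its column that it violates.

This is a $4$-instance. An assignment $x$ gives a rainbow grid with total penalty $K\nu(x)$, and hence with mean surplus $-\nu(x)/K$. By Lemma 3.3, we obtain an encoding with gap $\alpha/K$ once we show that, for a far system, every rainbow $R$ has $\bar\mu(R)\le-\beta/K$.

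Suppose not. Then the total penalty of $R$ is less than $\beta K$, and Claim 3.5 applies with $\xi=\beta$. Put $\zeta=\sqrt\beta$. Call a row or column *good* if:

- its nodes in $R$ form exactly one segment in its own direction;
- it misses at most $\zeta K$ cells; and
- it is not among the first or the last $\lfloor\zeta K\rfloor$.

More than $2(1-\beta)K$ rows and columns are nonempty, so fewer than $3\beta K$ have several segments. Fewer than $\zeta K$ rows miss more than $\zeta K$ cells. Thus at most $6\zeta K$ rows are bad, and likewise for columns. By the three conditions, every good row meets every good column in a node of $R$.

The good rows determine values for their variables. Extend these values to an assignment $x$. At most $12\zeta m$ constraints lie in bad columns, and at most $24D\zeta m$ read a variable of a bad row. Together these are at most $\delta m/2$ constraints.

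So $x$ violates at least $\delta m/2$ other constraints. Each of them is violated at every node of $R$ in its column, and there are at least $K/2$ such nodes. The total penalty is at least $\delta K/4>\beta K$, a contradiction. □

The second encoding stores a constant number of bits per cell on average. It compares bits in distant cells through shared classes, while the intended solution remains planar.

**Proof of Lemma 3.1(c):** Let $\ell=3b$ and $K=\ell\lceil\sqrt{m/\ell}\,\rceil$. Then $m\le K^2/\ell\le4m$, and the assumption on $m$ gives $7K\le\delta m/4$. Cut the rows into *strips* of $\ell$ cells, and give each constraint its own strip.

Each cell in the strip of a constraint has a node for each assignment to the variables of that constraint. Each unused cell has one node. Within the strip of a constraint, nodes in adjacent cells are joined if their assignments are equal. All other pairs of adjacent cells are joined completely. In the first cell of the strip, a node that violates the constraint has penalty $K/m$.

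Assign the bits read by a constraint to distinct cells of its strip. For each ordered pair $(A,B)$ of distinct cells assigned the same bit, create a *switch*: a class with two nodes of weight $1$. Join its first node to the nodes of $A$ in which the bit is $0$. Join its second node to the nodes of $B$ in which the bit is $1$. These *switch edges* have capacity $2$.

Finally, increase the weight of each cell node by its number of switch edges, which is at most $D-1$. The result is a $(2D+4)$-instance.

An assignment $x$ gives a grid in which exactly one node of each switch can be attached as a leaf. With these leaves, we get a planar rainbow subgraph of surplus $-K\nu(x)$. Its number of nodes $s_0$ is independent of $x$, and $K^2\le s_0\le DK^2$. So Lemma 3.3 gives (E1) with $\lambda=\alpha K/s_0\le\alpha/K$. For (E2), it suffices to show that $\bar\mu(R)\le-\beta/K$ for every rainbow $R$ when the system is far.

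Let $R$ have $s$ cell nodes, $i$ isolated switch nodes, and total penalty $\pi$. Let $e$ count the switch edges at its cell nodes that are missing from $R$. A switch node has degree at most $1$ in $R$, since its neighbors lie in one class. Therefore, with $\phi=0$ if $s=0$,
$$\mu(R)=-(\phi+\pi+e+i),\qquad |V(R)|\le Ds+i .$$
Suppose that $\bar\mu(R)>-\beta/K$, and put $\xi=D\beta\le\delta/16$. Then $\phi+\pi+e<\xi s/K\le\xi K$, so $s\ge1$ and Claim 3.5 applies.

Call the strip of a constraint *good* if it lies within one horizontal segment of $R$ and misses no switch edge. We count the bad strips:

- At most $\xi K^2/\ell\le\delta m/4$ strips are empty.
- A nonempty strip that is not within one segment contains an end of a segment. There are at most $6K$ such strips.
- At most $K$ strips miss a switch edge.

So at most $\delta m/2$ strips are bad.

Each good strip carries one assignment to its variables. Two good strips agree on every common bit, since otherwise $R$ would contain both nodes of a switch. Thus the good strips extend to one assignment, and at least $\delta m/2$ of them violate their constraints. This gives $\pi\ge\delta K/2>\xi K$, a contradiction. □

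## 4 Lower bounds

### 4.1 Running time

Here we prove Theorem 1.2.

**No efficient PTAS for wide classes:** We use the standard grid reduction from $K$-Clique. Cell $(i,j)$ has a node for each pair $(u,v)$ of nodes of the input graph such that $u=v$ if $i=j$, and $uv$ is an edge if $i\ne j$. Horizontal grid edges require equal first entries, and vertical ones require equal second entries. All nodes have their base weight.

A rainbow copy of the whole grid exists exactly when there is a $K$-clique, and it has surplus $0$. If there is no such copy, then by Claim 3.5 every rainbow subgraph has a deficit that is a positive multiple of $1/K$. Its mean surplus is then at most $-1/K^3$.

By Lemma 3.3, the two cases give $\mathrm{opt}\ge1$ and $\mathrm{opt}\le1-\alpha/K^3$. An efficient PTAS would therefore put Clique in FPT. Narrow classes have an efficient PTAS by Theorem 1.1.

**Densest Tree and wide classes under Almost-ETH:** We use Dinur's PCP theorem [10] with the degree reduction of [22]. For suitable constants $\delta,D$, they transform a formula with $N$ clauses, in polynomial time, into a system with $b=1$ and $m=N(\log N)^{O(1)}$. The system is satisfiable if the formula is, and far otherwise.

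Given an encoding with gap $\lambda$, a scheme run with $\varepsilon=\beta\lambda/2$ distinguishes these cases. The schemes excluded by Theorem 1.2 would thus solve 3-SAT within the following times.

| Part | Encoding | $n$ | $1/\varepsilon$ | Time for 3-SAT |
|---|---|---|---|---|
| 1 (trees) | (a) | $O(m)$ | $O(m)$ | $2^{O(m^{1-\gamma}\log m)}$ |
| 2 | (c) | $O(m)$ | $O(\sqrt m)$ | $2^{O(m^{1-\gamma/2}\log m)}$ |
| 3 | (b), $K=\lceil m^{1/(2a)}\rceil$ | $2^{O(m/K)}$ | $O(K)$ | $2^{O(\sqrt m+m/K^\gamma)}$ |

Each of these contradicts Almost-ETH.

**Densest Path under Almost-ETH:** Fortune, Hopcroft and Wyllie [11] construct from a formula a digraph with four distinct terminals. It has node-disjoint $s_1t_1$- and $s_2t_2$-paths exactly when the formula is satisfiable. The construction uses a constant number of nodes per literal occurrence, so it has $O(N)$ nodes.

Delete the arcs entering $s_1,s_2$ and the arcs leaving $t_1,t_2$. Merge $t_1$ and $s_2$ into a node $z$, and delete loops. Now the formula is satisfiable exactly when some directed path contains the three *special* nodes $s_1,z,t_2$.

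Replace each node $v$ by an undirected edge $v^-v^+$, of capacity $7$ if $v$ is special and $6$ otherwise. Replace each arc $uv$ by an edge $u^+v^-$ of capacity $2$. Let a path $P$ have $p$ edges of the first kind, $j$ of them special, and $p'$ edges of the second kind. Then
$$c(E(P))-4|V(P)|=2(p-p')+j-4 .$$

The edges of the first kind form a matching, so $p-p'\le1$. The right-hand side is thus positive only if $p-p'=1$ and $j=3$, and then it equals $1$. Such paths alternate between the two kinds of edges, and correspond exactly to the directed paths through all three special nodes.

Hence $\mathrm{opt}\ge4+1/n$ if the formula is satisfiable, and $\mathrm{opt}\le4$ otherwise. Error $\varepsilon=1/(5n)$ distinguishes the cases. Since $n=O(N)$, part 1 follows for paths. □

### 4.2 Linear programs

The *nonnegative rank* of a matrix is the least number of nonnegative rank-one matrices that sum to it. For $z\in\{\pm1\}^k$, write $z^S=\prod_{i\in S}z_i$. We start from a known result.

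**Theorem 4.1 (Grigoriev [13], Schoenebeck [24])** *There are constants $\delta,\rho,D>0$ such that for all large $k$ there is a far system of $m$ parity constraints on $z\in\{\pm1\}^k$, with $k\le m=O(k)$, that has the following property. For $d=\lceil\rho k\rceil$, some linear functional $L$ on the functions of $z$ satisfies*
$$L(1)=1,\qquad L(\nu)=0,\qquad L(g)\ge0\ \text{ for all }g\ge0\text{ that depend on at most }2d\text{ variables}.$$

The cited papers treat systems without the bound $D$; in particular, [24] proves the statement for random systems with a large constant number of constraints per variable. To get the bound, delete the constraints that read a variable of degree above $D$. Their expected fraction tends to $0$ as $D$ grows, and the same $L$ works for the remaining constraints.

We may set $L(z^S)=0$ for $|S|>2d$. Then $|L(z^S)|\le1$ for all $S$, and so $|L(g)|\le2^k\,\mathbb E|g|$ for every $g$.

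Let $q=2^b$. For $x\in[q]^k$ and $y\in\{\pm1\}^{k\times q}$, define $z(x,y)$ by $z_i=y_{i,x_i}$. For each fixed $y$, applying the parity constraints to $z(x,y)$ gives a far system in the variables $x$. All these systems have the same layout.

**Lemma 4.2** *Fix $0<\tau\le\delta$. If $k$ is large and $q\ge k^{16}$, then the matrix $M(x,y)=\nu(z(x,y))-\tau$ has nonnegative rank $q^{\Omega(k)}$.*

**Proof:** Let $x$ and $y$ be uniform, so that $z$ is uniform. For a function $\Phi(x,y)$, put $\Lambda(\Phi)=L(\mathbb E[\Phi\mid z])$. Then $\Lambda(M)=-\tau$ and $|\Lambda(\Phi)|\le2^k\,\mathbb E|\Phi|$. We will show that every rectangle $X\times Y$ satisfies
$$\Lambda(\mathbf 1_{X\times Y})\ge-3\cdot4^kq^{-d/8}.\tag{1}$$
This suffices. Since $M\le1$, each rank-one term in a nonnegative decomposition of $M$ is a product of two functions with values in $[0,1]$. It is therefore an average of indicators of rectangles. So the number of terms is at least $\tau q^{d/8}/(3\cdot4^k)=q^{\Omega(k)}$.

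To prove (1), we first partition $X$. While the remaining set $X'$ has measure above $q^{-d/2}$, choose a maximal $I\subseteq[k]$, possibly empty, for which some value $a$ has
$$\Pr_{x\in X'}[x_I=a]\ge q^{-|I|/2}.$$
Split off the part $X''=\{x\in X':x_I=a\}$. Its measure is above $q^{-(d+|I|)/2}$ and at most $q^{-|I|}$, so $|I|<d$. By maximality, for every nonempty $S$ disjoint from $I$, each value of $x_S$ has probability below $q^{-|S|/2}$ in $X''$.

For each part $X''$, split $Y$ into sets $Y''$ according to the signs $y_{i,a_i}$, $i\in I$. Discard the sets $Y''$ of measure below $q^{-d}$, and discard the final remainder of $X$. The discarded pairs $(x,y)$ have measure at most $q^{-d/2}+2^kq^{-d}$. They contribute at least $-2\cdot4^kq^{-d/8}$ to (1).

Consider a remaining rectangle $X''\times Y''$. On it, $z_I$ has a constant value $s$. For nonempty $S$ disjoint from $I$, let $c_S$ be the mean of $z^S$ on the rectangle. This is the mean over $Y''$ of the polynomial
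$$P_S(y)=\mathbb E_{x\in X''}\prod_{i\in S}y_{i,x_i}.$$
Its coefficients are the probabilities of the values of $x_S$, so $\|P_S\|_2\le q^{-|S|/4}$.

The hypercontractive inequality [21, Chapter 9] states that $\|P\|_t\le(t-1)^{j/2}\|P\|_2$ for $t\ge2$ and $P$ of degree at most $j$. Together with Hölder's inequality, for $t=db$, it gives
$$|c_S|\le q^{d/t}\|P_S\|_t\le2\,t^{|S|/2}q^{-|S|/4}\le q^{-|S|/8}.$$
The last step uses $4db\le q^{1/4}$. In particular, $\sum_S|c_S|\le(1+k^{-2})^k-1\le1$.

Relative to the uniform distribution, the distribution of $z$ on the rectangle has density
$$2^{|I|}\,\mathbf 1[z_I=s]\Big(1+\sum_Sc_Sz^S\Big).$$
For the terms of low degree, write
$$1+\sum_{|S|\le d}c_Sz^S=\Big(1-\sum_{|S|\le d}|c_S|\Big)+\sum_{|S|\le d}\big(|c_S|+c_Sz^S\big).$$
After multiplication by $\mathbf 1[z_I=s]$, each summand is nonnegative and depends on at most $2d$ variables. So $L$ is nonnegative on it. There are at most $2^k$ terms with $|S|>d$, and $L$ is at least $-2^kq^{-d/8}$ on each.

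Thus the rectangle contributes at least $-4^kq^{-d/8}$ times its measure. The rectangles are disjoint, and (1) follows. □

**Corollary 4.3** *Let $k$ be large and $q\ge k^{16}$. If the layout above has an encoding with at most $n$ nodes and gap $\lambda\ge2\varepsilon/\beta$, then every $\varepsilon$-relaxation on $K_n$ has size $2^{\Omega(bm)}$.*

**Proof:** Let $c_y$ be the capacities for the system given by $y$, extended by zeros to $K_n$. The extension does not change opt. By (E2), an $\varepsilon$-relaxation $Q$ satisfies
$$c_y\cdot u\le(1+\varepsilon)(1-\beta\lambda)\le1-\beta\lambda/2\qquad\text{for all }u\in Q .$$
By (E1), the slack of this inequality at the vector of $F_x$ is $\lambda\,(\nu(z(x,y))-\beta/2)$.

We now argue as in [25]. Suppose that $Q$ is the projection of a polyhedron with $s$ inequalities, and fix a preimage of the vector of each $F_x$. By duality, the slack above is a nonnegative combination of the constant $1$ and the $s$ slacks at this preimage, with coefficients that depend only on $y$. So the matrix of Lemma 4.2, with $\tau=\beta/2$, has nonnegative rank at most $s+1$. □

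**Proof of Theorem 1.3:** We apply Corollary 4.3 to each encoding of Lemma 3.1. In each case we choose $k$, and hence $m=\Theta(k)$, with a small enough hidden constant that $\lambda\ge2\varepsilon/\beta$. If $\varepsilon_0$ is small, then $k$ is large.

*Encoding (b).* Take $K=m=\Theta(1/\varepsilon)$ and $b=\lfloor(\log_2n)/20\rfloor$. The graph has $O(m^2\sqrt n)$ nodes. If $a$ is large, this is at most $n$, and $q\ge k^{16}$. The size is therefore $n^{\Omega(1/\varepsilon)}$.

*Encoding (c).* Take $b=\lceil16\log_2k\rceil$ and $bm=\Theta(1/\varepsilon^2)$. The condition on $m$ holds for large $k$. The graph has $k^{O(1)}$ nodes, which is at most $n$ if $a$ is large. The size is therefore $2^{\Omega(1/\varepsilon^2)}$.

The geometric mean of these two bounds proves the statement for wide classes.

*Encoding (a).* Take $b=\lceil16\log_2k\rceil$ and $bm=\Theta(1/\varepsilon)$. This gives size $2^{\Omega(1/\varepsilon)}$ for Densest Tree. □

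**Remark:** The lower bounds for wide classes use only that Π contains the planar graphs and that its members have no $K_{h,h}$ minor. So the time bounds hold even for an algorithm that competes with the densest planar subgraph but may return any subgraph without a $K_{h,h}$ minor.

## 5 Conclusions

The schemes of [16] for paths and trees can be accelerated to time $2^{O(1/\varepsilon)}n^{O(1)}$, and under Almost-ETH the power of $1/\varepsilon$ is optimal. Unless FPT = W[1], efficient schemes extend to exactly those proper minor-closed classes that exclude a planar graph. For all the other proper minor-closed classes, we determined the logarithm of the size of the best linear relaxation up to a constant factor, for small $\varepsilon$ and $n\ge\varepsilon^{-a}$.

Three questions remain open. Our time bounds fix the powers of $1/\varepsilon$ but do not exclude savings of a logarithmic factor in the exponents. We do not know whether Densest Path needs relaxations of size $2^{\Omega(1/\varepsilon)}$. Finally, some narrow classes, such as matchings, give polynomially solvable problems, and it would be interesting to characterize them.
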